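\documentclass[conference,a4paper,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{cite}
\usepackage[capitalize]{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\capa}{\mathsf{C}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}
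\newcommand{\define}{\triangleq}

\begin{document}

\title{Majority Is the Hardest Secret to Protect: the Capacity of Local Redaction for Symmetric Markov and Independent Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A private bit may depend on the records of other users in an arbitrary way. We ask which fraction of $n$ binary records can be released by local redaction under pure $\epsilon$-privacy, for the worst such dependence. The records follow a Markov chain or, more generally, a ferromagnetic lattice Ising model with bounded fields above its critical temperature. With $r$ rounds of public messages, the answer is of order $\min\{1,r/\sqrt n\}$. With unrestricted rounds and symmetric data, we find the exact limit as $n\to\infty$. For a fair private bit it equals $z^2/(1+z^2)$, where $z$ is the standard normal quantile of $e^\epsilon/(1+e^\epsilon)$. It depends neither on the correlation strength nor on the dimension, and the majority of the records is a worst case. We also find the exact limit for i.i.d.\ biased records, where data-dependent redaction is strictly better than data-independent redaction.
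\end{abstract}

\section{Introduction}

We study users who each hold one record and who either publish it or redact it, without seeing the unpublished records of others. The published data must keep a correlated private record hidden. We ask \emph{which fraction of the records can be guaranteed, no matter how the private record depends on them}?

If the private record is one state of a Markov chain, then redacting a window of bounded length suffices, and the problem is to make this window cheap~\cite{massny25,massny26}. Many private attributes have no such window. A disease risk can depend weakly on thousands of genetic markers, and an opinion can follow the majority of a community. In these cases every record leaks a little, and it is not clear that a constant fraction can be released at all.

We show that it can, but only through interaction. A single round guarantees order $\sqrt n$ out of $n$ records, and order $\sqrt n$ rounds are necessary and sufficient for a constant fraction. The largest achievable fraction, which we call the capacity, has a closed form for symmetric data. Surprisingly, the correlation between the records does not appear in it. The main idea is to keep releasing the least influential part of the data. Up to vanishing terms, the belief about any secret then moves no faster than the belief about a majority vote.

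\subsection{Related Work}
Ma{\ss}ny, Bitar, Ye, and El Rouayheb introduced local redaction for a private state of a binary Markov chain~\cite{massny25}. They showed that data-dependent mechanisms can beat data-independent ones, and they raised the questions of richer correlation models and of perturbation. They later characterized the optimal one-round mechanism for that setting by a Markov decision process~\cite{massny26}. Redaction with perfect privacy and access to the whole dataset is studied in~\cite{ye22,ye26}. Our leakage measure is the one of~\cite{massny25}, an instance of pufferfish and inferential privacy~\cite{kifer14,ghosh17,song17}. Interaction is also known to matter in local differential privacy~\cite{joseph19}, where each user protects their own record instead of a common secret.

In a second line of work, majority appears as an extremal Boolean function. Order $\sqrt n$ voters suffice to bias it~\cite{benor85}. Among functions with small influences, it is the most predictable from a random sample~\cite{mossel10}, and such functions typically stay undecided under random restrictions~\cite{moo10,eww22}. These results concern independent inputs and typical samples. We need a guarantee for every output, for every function, and for dependent inputs.

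We borrow several ideas. Comparing a posterior martingale with that of a half-space is due to Eldan~\cite{eldan15}. \Cref{lma:levelone} is a martingale form of the level-one inequality for small influences, cf.~\cite{kkmo07}. \Cref{lma:batch} uses the second-moment method for mixtures~\cite{ingster03}. Exit times of Brownian motion from square-root boundaries are classical~\cite{shepp67}. Our control of correlations comes from the inequality of Ding, Song, and Sun~\cite{dss23}.

\subsection{Contributions}
We consider binary records that follow a Markov chain or a lattice Ising model in its high-temperature phase, and a binary private record with a fixed prior. Our results hold for the worst dependence between the two:
\begin{itemize}
\item we determine the capacity for symmetric data, and show that it remains achievable for asymmetric data,
\item we determine the tradeoff between utility and the number of rounds up to constant factors,
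\item we determine the capacity for i.i.d.\ biased records, where data dependence gains a constant fraction of the whole dataset.
\end{itemize}
The first two converses also cover local perturbation mechanisms, measured by mean squared error.

\section{Problem Setting}
\label{sec:setting}

\paragraph*{Notation}
We write $[N]\define\{1,\dots,N\}$, $\X_\Q\define(X_t)_{t\in\Q}$, and $x_\pm\define\max\{\pm x,0\}$ for a real variable $x$. The variable $Z$ is standard normal with distribution function $\Phi$, and $I(q)\define\Phi'(\Phi^{-1}(q))$.

\paragraph*{Problem setting}
There are $n=N^d$ users, indexed by $\V=[N]^d$. User $t$ holds $X_t\in\{-1,+1\}$, and
\begin{equation}
\label{eq:source}
\Pr(\X=\x)\propto\exp\Big(J\sum_{s\sim t}x_sx_t+\sum_t h_tx_t\Big),
\end{equation}
where the first sum runs over nearest-neighbor edges. Throughout, we assume $|h_t|\le H$ and $0\le J<J_c(d)$. Here $J_c(d)$ is the critical coupling of the Ising model on $\mathbb Z^d$, and $J_c(1)=\infty$. The source is \emph{symmetric} if all $h_t=0$.

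This model contains every stationary binary Markov chain with transition probabilities $\alpha,\beta\in(0,1)$, as used in~\cite{massny25}. Take $d=1$ and $e^{4J}=(1-\alpha)(1-\beta)/(\alpha\beta)$, and flip the sign of every second record if this $J$ is negative. The chain is symmetric if $\alpha=\beta$.

The private record, or \emph{secret}, is a bit $S$ with prior $p=\Pr(S=1)\in(0,1)$. Its dependence on the data is given by an arbitrary function $f(\x)\define\Pr(S=1|\X=\x)$ with $\E f=p$. The users know $f$ and \cref{eq:source}, but they do not observe $S$. The \emph{majority secret} has $f=1$ if $T>\theta$ and $f=0$ if $T<\theta$, where $T\define\sum_tX_t$. The threshold $\theta$ and the constant value of $f$ on $\{T=\theta\}$ are chosen such that $\E f=p$.

An $r$-round \emph{local mechanism} uses a public board. In each round, all users simultaneously post a message from a finite set. A message depends only on the user's own record, their own independent coins, and the earlier rounds. The output $\Y$ is the final board. In a \emph{redaction mechanism}, each message of user $t$ is $X_t$ or $\perp$. Such a mechanism is \emph{data-independent} if, given the earlier rounds, posting $\perp$ is independent of $X_t$. The mechanisms of~\cite{massny25,massny26} are the case $r=1$.

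We fix $d,J,H,p$ and $\epsilon>0$ and let $N\to\infty$. Constants may depend on these parameters. All asymptotic terms are uniform in the fields, in $f$, in the mechanism, and in the board.

\paragraph*{Definitions}
\begin{definition}[Privacy]
A mechanism is $\epsilon$-private if $e^{-\epsilon}\le\Pr(\Y=\y|S=1)/\Pr(\Y=\y|S=0)\le e^{\epsilon}$ for every possible output $\y$.
\end{definition}
Let $M$ denote the probability of $S=1$ given the current board. By Bayes' rule, privacy means that the final $M$ always lies in $[p_-,p_+]$, where
\[
p_\pm\define\frac{pe^{\pm\epsilon}}{pe^{\pm\epsilon}+1-p}.
\]
Since $M$ is a martingale, it then lies in this interval after every round.

\begin{definition}[Utility and accuracy]
The utility $\nu$ of a redaction mechanism is the expected fraction of users who post their record. The accuracy of a local mechanism is $\eta\define\frac1n\sum_t\Var(\E[X_t|\Y])$. The guaranteed utility is
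\[
\nu^\star_{n,r}\define\inf_{f:\,\E f=p}\ \sup\nu,
\]
with the supremum over $\epsilon$-private $r$-round redaction mechanisms. We write $\nu^\star_n$ if any finite $r$ is allowed.
\end{definition}
The accuracy is the reduction in mean squared error per record. For a symmetric source, $\nu\le\eta$.

Finally, let $z_0\define\Phi^{-1}(p)$ and $z_\pm\define\Phi^{-1}(p_\pm)$. Let $\tau$ be the time at which the diffusion
\begin{equation}
\label{eq:diffusion}
d\zeta_t=\tfrac12\zeta_t\,dt+dB_t,\qquad\zeta_0=z_0,
\end{equation}
leaves $(z_-,z_+)$, where $B$ is a Brownian motion. We define
\[
\capa\define1-\E[e^{-\tau}]\in(0,1).
\]

\section{Main Results}
\label{sec:main}

Our main result is the capacity of local redaction. The mechanism is given in \cref{sec:mechanism} and the converse in \cref{apx:converse}.

\begin{theorem}
\label{thm:capacity}
Every source in \cref{eq:source} has $\liminf\nu^\star_n\ge\capa$, achieved by data-independent mechanisms with at most $n$ rounds. If the source is symmetric, then
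\[
\lim_{n\to\infty}\nu^\star_n=\capa,
\]
and every local mechanism that is $\epsilon$-private for the majority secret has $\eta\le\capa+o(1)$.
\end{theorem}

The constant is explicit. Let $\psi(z)=(1+z^2)\Phi(z)+z\Phi'(z)$, and choose $c_\pm$ such that $c_+\psi(z)+c_-\psi(-z)=1$ at both $z=z_-$ and $z=z_+$. Then $\capa=1-c_+\psi(z_0)-c_-\psi(-z_0)$, see \cref{apx:value}. For $p=1/2$, this is
\begin{equation}
\label{eq:closed}
\capa=\frac{z^2}{1+z^2},\qquad z=\Phi^{-1}\Big(\frac{e^\epsilon}{1+e^\epsilon}\Big).
\end{equation}
For $\epsilon=0.5,1,2,4$, we get $\capa\approx0.089,\,0.275,\,0.582,\,0.815$.

Many rounds are needed to come near this value. The proof of the next result is deferred to \cref{apx:rounds}.

\begin{theorem}
\label{thm:rounds}
For the sources in \cref{eq:source}, there are constants $c,C>0$ such that for all large $n$ and all $r\ge1$,
\[
c\min\{1,r/\sqrt n\}\le\nu^\star_{n,r}\le Cr/\sqrt n.
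\]
Moreover, every $r$-round local mechanism that is $\epsilon$-private for the majority secret has $\eta\le Cr/\sqrt n$.
\end{theorem}

By \cref{thm:capacity}, data dependence does not raise the capacity of a symmetric source. For biased records it does, and we can say by how much. For $0<\alpha\le1/2$ and $\varrho\in[0,1]$, let
\[
\phi_\alpha(\varrho)\define\begin{cases}
4\alpha(1-\alpha)\varrho&\varrho\le\frac1{2(1-\alpha)},\\[1mm]
\dfrac{\alpha}{1-(1-\alpha)\varrho}&\text{otherwise}.
\end{cases}
\]

\begin{theorem}
\label{thm:biased}
Let the records be i.i.d.\ with $\Pr(X_t=1)=\alpha\in(0,1/2]$. Then
\[
\lim_{n\to\infty}\nu^\star_n=1-\E[\phi_\alpha(e^{-\tau})].
\]
If only data-independent mechanisms are allowed, the limit is $\capa$. In both cases, the majority secret attains the limit.
\end{theorem}
The proof is given in \cref{apx:biased}.

\begin{corollary}
For i.i.d.\ records with $\alpha<1/2$, the data-dependent capacity is strictly larger than $\capa$. It tends to $1$ as $\alpha\to0$.
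\end{corollary}
\begin{proof}
Almost surely $e^{-\tau}\in(0,1)$. On this interval, $\phi_\alpha(\varrho)<\varrho$, and $\phi_\alpha(\varrho)\to0$ as $\alpha\to0$.
\end{proof}

\begin{example}[Motivating Example]
We illustrate \cref{eq:closed} by an informal normal approximation. Take independent fair records and the majority secret with $p=1/2$. If $k$ released records have sum $b$, then $M\approx\Phi(b/\sqrt{n-k})$, so privacy requires $|b|\le z\sqrt{n-k}$. A set that is fixed in advance must be safe even if all its records agree. This limits its size to about $z\sqrt n$.

Users who speak one after another can instead continue until $b^2=z^2(n-k)$. Since $b^2-k$ is a martingale, $\E k=z^2(n-\E k)$, which is \cref{eq:closed}. For $n=10^6$ and $\epsilon=1$, the two strategies release about $616$ and $275{,}000$ records, respectively.
\end{example}

\section{The Least-Influence Mechanism}
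\label{sec:mechanism}

We prove the achievability part of \cref{thm:capacity}. It rests on three lemmas, which are proved in the appendix.

A \emph{pinned} source is \cref{eq:source} conditioned on the values of some records. The other records are \emph{free}. In a pinned source, each free record takes each value with probability at least $\kappa\define1/(1+e^{4dJ+2H})$. The first lemma bounds the pointwise-influence between sets of records.

\begin{lemma}
\label{lma:influence}
There is an even, exponentially decaying function $D\ge0$ on $\mathbb Z^d$ with the following property. For every pinned source, all sets $\A,\B$ of free records, and all values $\mathbf a,\mathbf b$,
\[
\left|\frac{\Pr(\X_\A=\mathbf a,\X_\B=\mathbf b)}{\Pr(\X_\A=\mathbf a)\Pr(\X_\B=\mathbf b)}-1\right|\le e^{D(\A,\B)}-1,
\]
where $D(\A,\B)\define\sum_{s\in\A,\,t\in\B}D(s-t)$.
\end{lemma}

The second lemma says that a sum of small terms correlates best with a threshold.

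\begin{lemma}
\label{lma:levelone}
Let $\xi_1,\dots,\xi_k$ be martingale differences with $|\xi_i|\le\rho$, whose conditional variances are at most constants $c_i^2\le\rho^2$. Suppose $\Sigma^2\define\sum_ic_i^2\le4$. Then every random variable $f\in[0,1]$ with mean $q\in(0,1)$ satisfies
\[
\E\Big[f\sum_i\xi_i\Big]\le\Sigma\,I(q)+O(\rho^{1/3}).
\]
\end{lemma}

The third lemma provides the function that certifies both achievability and converse. For a polynomial $\phi$, $q\in[p_-,p_+]$, and $\varrho\ge0$, let $F(q,\varrho)\define\E[\phi(\varrho e^{-\tau})]$, where \cref{eq:diffusion} is started at $\Phi^{-1}(q)$.

\begin{lemma}
\label{lma:value}
The function $F$ is smooth up to the boundary, with $F(p_\pm,\varrho)=\phi(\varrho)$ and
\begin{equation}
\label{eq:pde}
\tfrac12I(q)^2F_{qq}=\varrho F_\varrho.
\end{equation}
There is a continuous function $g$ of polynomial growth with $g(0)=\phi(0)$ and
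\[
\E\,g(b+\sqrt\varrho Z)=F\big(\Phi(b/\sqrt\varrho),\varrho\big)
\]
whenever $\varrho>0$ and $b/\sqrt\varrho\in[z_-,z_+]$. If $\phi$ is nondecreasing on $[0,\varrho]$, then $\phi(0)\le F(q,\varrho)\le\phi(\varrho)$ and $F_{qq}(q,\varrho)\ge0$.
\end{lemma}

\subsection{Mechanism design}
Fix $\delta\in(0,0.1)$. We place cubes of side $L$, called \emph{blocks}, on a grid in $\V$ with gaps of width $\lceil\sqrt L\rceil$. Records in the gaps are never released. By the exponential decay of $D$, we can fix $L$ such that, for all large $n$, the $k_0$ blocks cover at least $(1-\delta)n$ records and
\begin{equation}
\label{eq:blocks}
\sum_{j\ne i}D(\B_i,\B_j)\le\delta\quad\text{for every block }\B_i.
\end{equation}
The \emph{influence} $\sigma_j$ of an unreleased block is the standard deviation of $\E[f|\X_{\B_j}]$ under the current posterior. The mechanism is stated in \cref{algo:li}. All its decisions are functions of the board. Thus it is data-independent, and the posterior is always a pinned source.

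\begin{algorithm}[t]
\While{more than $\delta k_0$ blocks are unreleased}{
choose an unreleased block $\B$ of least influence\;
\eIf{some value of $\X_\B$ would move $M$ outside $[p_-,p_+]$}{stop\;}{the users in $\B$ post their records, and all others post $\perp$\;}
}
\caption{Least-influence mechanism.}
\label{algo:li}
\end{algorithm}

\subsection{Privacy and utility}
The stopping rule guarantees $\epsilon$-privacy for every output. For the utility, we first show that for large $n$, whenever $k>\delta k_0$ blocks remain,
\begin{equation}
\label{eq:quiet}
\min_j\sigma_j\le e^{2\delta}I(M)/\sqrt k.
\end{equation}

We work under the current posterior and may assume that all $\sigma_j>0$. Let $g_j=(\E[f|\X_{\B_j}]-M)/\sigma_j$ and $W=\sum_{j=1}^kg_j$. Then $\E g_j=0$, $\E g_j^2=1$, and $\E[fW]=\sum_j\sigma_j$. Each value of a block has probability at least $\kappa^{L^d}$, so $|g_j|\le b_0\define\kappa^{-L^d/2}$.

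Let $\F_i$ be generated by the first $i$ remaining blocks. The increments of the martingale $\E[W|\F_i]$ are
\[
\xi_i=g_i-\E[g_i|\F_{i-1}]+\sum_{j>i}\big(\E[g_j|\F_i]-\E[g_j|\F_{i-1}]\big).
\]
\Cref{lma:influence} and \cref{eq:blocks} give $\E[g_j^2|\F_{i-1}]\le e^\delta$ for $j\ge i$. We apply \cref{lma:influence} once more, with the first $i-1$ blocks pinned. It bounds the $j$-th term of the sum in absolute value by
\[
(e^{D(\B_i,\B_j)}-1)\,\E\big[|g_j|\,\big|\,\F_{i-1}\big]\le(e^{D(\B_i,\B_j)}-1)e^{\delta/2}.
\]
The whole sum is therefore at most $(e^\delta-1)e^{\delta/2}$ in absolute value. Hence $|\xi_i|\le2b_0+1$, and the conditional standard deviation of $\xi_i$ is at most $e^{3\delta/2}$. \Cref{lma:levelone}, applied to $\xi_i/\sqrt k$, yields
\[
\frac1{\sqrt k}\sum_j\sigma_j\le e^{3\delta/2}I(M)+O(k^{-1/6}).
\]
This implies \cref{eq:quiet}, since $I$ is bounded away from zero on $[p_-,p_+]$.

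Now let $w(q)=F(q,1)$ for $\phi(\varrho)=\varrho$. Then $I^2w''=2w$, $0\le w\le1$, $w(p_\pm)=1$, and $w(p)=1-\capa$. A release changes $M$ to a value $M'$ with conditional mean $M$. The change has variance $\min_j\sigma_j^2$, and $|M'-M|\le b_0\min_j\sigma_j=O(k^{-1/2})$. By Taylor's theorem and \cref{eq:quiet},
\[
\E\,w(M')\le w(M)\,(1+e^{4\delta}/k)+O(k^{-3/2}),
\]
and thus
\[
\E[(k-1)w(M')]\le k\,w(M)+e^{4\delta}-1+o(1).
\]
There are at most $k_0$ releases. The final values of $k$ and $M$ therefore satisfy
\[
\E[k\,w(M)]\le k_0\big(w(p)+e^{4\delta}-1+o(1)\big).
\]
At the end, either $k\le\delta k_0$, or $M$ is within $O(n^{-1/2})$ of $p_-$ or $p_+$. In the second case, $w(M)=1-o(1)$. It follows that
\[
\nu\ge(1-\delta)\Big(1-\frac{\E k}{k_0}\Big)\ge(1-\delta)\big(\capa+1-e^{4\delta}-\delta-o(1)\big).
\]
Letting $n\to\infty$ and then $\delta\to0$ proves $\liminf\nu_n^\star\ge\capa$.

\section{Discussion and Conclusion}

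Our results separate three levels of access to the data. For the worst secret, one local round releases $\Theta(\sqrt n)$ records. Unrestricted local interaction releases a constant fraction. A curator who sees $(\X,S)$ can release all but $O(\sqrt n)$ records with no leakage, by a standard transport argument (\cref{rmk:central}). For symmetric data, the asymptotic price of locality is thus exactly the fraction $1-\capa$. Replacing redaction by local perturbation does not lower the corresponding mean squared error.

Data dependence matters at first order for i.i.d.\ biased records. The optimal mechanism of \cref{apx:biased} starts by releasing only the frequent value, as the mechanisms of~\cite{massny25} do in their middle region. It releases both values once a redacted record has become a fair coin.

All results are worst-case over $f$, and a particular secret may allow much more. Our mechanisms use conditional expectations of $f$, and we make no claim about computing them efficiently. The exact capacity remains open for sources that are both correlated and asymmetric. So do the regime $J\ge J_c(d)$ and the sharp constants in \cref{thm:rounds}.

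\begin{thebibliography}{99}
\bibitem{massny25} L.~Ma{\ss}ny, R.~Bitar, F.~Ye, and S.~El~Rouayheb, ``Between close enough to reveal and far enough to protect: a new privacy region for correlated data,'' in \emph{IEEE Information Theory Workshop}, 2025.
\bibitem{massny26} L.~Ma{\ss}ny, R.~Bitar, F.~Ye, and S.~El~Rouayheb, ``The right to be forgotten under correlation: Privacy-utility tradeoffs,'' arXiv:2610.17088, 2026.
\bibitem{ye22} F.~Ye, H.~Cho, and S.~El~Rouayheb, ``Mechanisms for hiding sensitive genotypes with information-theoretic privacy,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{ye26} F.~Ye, Z.~Liu, P.~Parag, and S.~El~Rouayheb, ``Perfect privacy and strong stationary times for Markovian sources,'' arXiv:2601.16857, 2026.
\bibitem{kifer14} D.~Kifer and A.~Machanavajjhala, ``Pufferfish: A framework for mathematical privacy definitions,'' \emph{ACM Trans. Database Syst.}, vol.~39, 2014.
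\bibitem{ghosh17} A.~Ghosh and R.~Kleinberg, ``Inferential privacy guarantees for differentially private mechanisms,'' in \emph{ITCS}, 2017.
\bibitem{song17} S.~Song, Y.~Wang, and K.~Chaudhuri, ``Pufferfish privacy mechanisms for correlated data,'' in \emph{ACM SIGMOD}, 2017.
\bibitem{joseph19} M.~Joseph, J.~Mao, S.~Neel, and A.~Roth, ``The role of interactivity in local differential privacy,'' in \emph{IEEE FOCS}, 2019.
\bibitem{benor85} M.~Ben-Or and N.~Linial, ``Collective coin flipping, robust voting schemes and minima of Banzhaf values,'' in \emph{IEEE FOCS}, 1985.
\bibitem{mossel10} E.~Mossel, ``Gaussian bounds for noise correlation of functions,'' \emph{Geom. Funct. Anal.}, vol.~19, 2010.
\bibitem{moo10} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz, ``Noise stability of functions with low influences: Invariance and optimality,'' \emph{Ann. of Math.}, vol.~171, 2010.
\bibitem{eww22} R.~Eldan, A.~Wigderson, and P.~Wu, ``An optimal `it ain't over till it's over' theorem,'' arXiv:2208.03450, 2022.
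\bibitem{eldan15} R.~Eldan, ``A two-sided estimate for the Gaussian noise stability deficit,'' \emph{Invent. Math.}, vol.~201, 2015.
\bibitem{kkmo07} S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell, ``Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?'' \emph{SIAM J. Comput.}, vol.~37, 2007.
\bibitem{ingster03} Y.~I.~Ingster and I.~A.~Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{shepp67} L.~A.~Shepp, ``A first passage problem for the Wiener process,'' \emph{Ann. Math. Statist.}, vol.~38, 1967.
\bibitem{dss23} J.~Ding, J.~Song, and R.~Sun, ``A new correlation inequality for Ising models with external fields,'' \emph{Probab. Theory Related Fields}, vol.~186, 2023.
\bibitem{fv17} S.~Friedli and Y.~Velenik, \emph{Statistical Mechanics of Lattice Systems}. Cambridge University Press, 2017.
\bibitem{abf87} M.~Aizenman, D.~J.~Barsky, and R.~Fern\'andez, ``The phase transition in a general class of Ising-type models is sharp,'' \emph{J. Stat. Phys.}, vol.~47, 1987.
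\bibitem{marton96} K.~Marton, ``Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration,'' \emph{Ann. Probab.}, vol.~24, 1996.
\bibitem{newman80} C.~M.~Newman, ``Normal fluctuations and the FKG inequalities,'' \emph{Comm. Math. Phys.}, vol.~74, 1980.
\end{thebibliography}

\appendix
\subsection{Properties of the posterior}
\label{apx:posterior}

Fix a possible board $\y$ of a local mechanism, after any round. The coins of different users are independent, so $\Pr(\y|\X=\x)$ is a product of one factor per user. Hence the posterior of $\X$ has the form \cref{eq:source}, with the same $J$ and with fields in $[-\infty,\infty]$. Given $\y$ and $\X$, the next messages are independent, and the law of each depends on $\X$ only through the sender's record.

Let $G(v)$ be the correlation $\E[X_0X_v]$ of the zero-field model on $\mathbb Z^d$ with free boundary. We use the following known facts, of which the first two hold for arbitrary fields in $[-\infty,\infty]$.
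\begin{itemize}
\item[(F1)] Increasing functions of $\X$ are nonnegatively correlated, and their means are nondecreasing in every field (FKG inequality,~\cite[Ch.~3]{fv17}).
\item[(F2)] If the field at $t$ is finite, then $\E[X_s|X_t=1]-\E[X_s|X_t=-1]$ is at most its value for zero fields~\cite[Thm.~1.1]{dss23}.
\item[(F3)] Zero-field correlations in a box increase to $G$ as the box grows (Griffiths' inequality,~\cite[Ch.~3]{fv17}). For $J<J_c(d)$, $G$ decays exponentially~\cite{abf87}. For $d=1$, $G(v)=(\tanh J)^{|v|}$.
\end{itemize}
The difference in (F2) is thus at most $2G(s-t)$. It equals $2\Cov(X_s,X_t)/\Var X_t$. With $\chi\define\sum_vG(v)<\infty$, we obtain for arbitrary fields
\begin{align}
0\le\Cov(X_s,X_t)&\le G(s-t)\Var X_t,\label{eq:cov}\\
\Var T&\le\chi\sum_t\Var X_t\le\chi n.\label{eq:var}
\end{align}
In particular, the covariance matrix has norm at most $\chi$.

Suppose that a mechanism is private for the majority secret. Since $\ind{T>\theta}\le f\le\ind{T\ge\theta}$, every possible board satisfies
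\begin{equation}
\label{eq:tails}
\Pr(T\ge\theta|\y)\ge p_-,\qquad\Pr(T\le\theta|\y)\ge1-p_+.
\end{equation}
Chebyshev's inequality and \cref{eq:var} then give a constant $C_0$ with
\begin{equation}
\label{eq:mean}
|\E[T|\y]-\theta|\le C_0\sqrt n.
\end{equation}

\begin{proof}[Proof of \cref{lma:influence}]
Set $D=G/(4\kappa^3)$, and let $\Lambda$ be the ratio in the lemma. For two distinct single records, $\Lambda\ge\kappa$ and
\[
|\Lambda-1|=\frac{\Cov(X_s,X_t)}{4\Pr(X_s=a)\Pr(X_t=b)}\le\frac{G(s-t)}{4\kappa^2}.
\]
Hence $|\log\Lambda|\le D(s-t)$. For disjoint sets, the chain rule writes $\log\Lambda$ as a sum of such terms, one for each pair $(s,t)\in\A\times\B$, each under some pinning. Thus $|\log\Lambda|\le D(\A,\B)$.

If the sets intersect, we drop the constraints on $\A\cap\B$ from the event $\X_\A=\mathbf a$. The numerator can only grow, and the denominator grows by a factor of at most $\kappa^{-|\A\cap\B|}$. Since $1/\kappa\le e^{D(0)}$, we get $\Lambda\le e^{D(\A,\B)}$. Also, $1-\Lambda\le1\le e^{D(0)}-1$.
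\end{proof}

\begin{remark}[Centralized redaction]
\label{rmk:central}
A curator can couple the laws of $\X$ given $S=0$ and given $S=1$, and release the records on which the two copies agree. The output is independent of $S$. The best coupling redacts $O(\sqrt n)$ records on average, as in~\cite{marton96}. Indeed, by Kantorovich duality this number equals $\E[g|S=1]-\E[g|S=0]\le\sqrt{\Var g/(p(1-p))}$ for some $g$ that is $1$-Lipschitz in Hamming distance. By monotone coupling and (F2), revealing one record moves the conditional mean of $g$ within an interval of length $\chi$. Hence $\Var g\le\chi^2n/4$.
\end{remark}

\subsection{Proof of \cref{lma:levelone}}
For $a\in\mathbb R$ and $\omega>0$, let $\ell(x)=\E(x+\omega Z-a)_+$. This function is convex, it is within $\omega$ of $(x-a)_+$, and $|\ell'''|\le\omega^{-2}$. Put $\ell_i(x)=\E\,\ell(x+(\sum_{j>i}c_j^2)^{1/2}Z)$ and $W_i=\sum_{j\le i}\xi_j$. Since $\ell_i''\ge0$, two Taylor expansions at $W_{i-1}$ give
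\begin{align*}
\E\,\ell_i(W_i)&\le\E\big[\ell_i(W_{i-1})+\tfrac12c_i^2\ell_i''(W_{i-1})\big]+O(\rho c_i^2\omega^{-2})\\
&=\E\,\ell_{i-1}(W_{i-1})+O(\rho c_i^2\omega^{-2}).
\end{align*}
We sum over $i$ and take $\omega=\rho^{1/3}$. This yields $\E(W_k-a)_+\le\E(\Sigma Z-a)_++O(\rho^{1/3})$.

Finally, $fW_k\le af+(W_k-a)_+$. For $a=-\Sigma\,\Phi^{-1}(q)$, we have $aq+\E(\Sigma Z-a)_+=\Sigma\,I(q)$. \hfill$\square$

\subsection{Proof of \cref{lma:value}}
\label{apx:value}
For $j\ge1$, let $\psi_j(z)=\E(z+Z)_+^{2j}$. Gaussian integration by parts shows that $\psi_j(z)$ and $\psi_j(-z)$ both solve
\begin{equation}
\label{eq:ode}
\Psi''+z\Psi'=2j\Psi.
\end{equation}
Since $\psi_j$ is positive and strictly increasing, there is a unique combination $\Psi_j(z)=c_{j,+}\psi_j(z)+c_{j,-}\psi_j(-z)$ with $\Psi_j(z_\pm)=1$. By It\^o's formula, $e^{-jt}\Psi_j(\zeta_t)$ is a bounded martingale up to time $\tau$. Hence $\Psi_j(z)=\E[e^{-j\tau}]$ when $\zeta_0=z$. The case $j=1$ gives the formula for $\capa$, because $\psi_1=\psi$. \Cref{eq:closed} follows from $\psi(z)+\psi(-z)=1+z^2$.

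Write $\phi(\varrho)=\sum_{j\ge0}\gamma_j\varrho^j$ and put $\Psi_0=1$. Then
\[
F(q,\varrho)=\sum_j\gamma_j\varrho^j\,\Psi_j(\Phi^{-1}(q)),
\]
which is smooth. Under $q=\Phi(z)$, the operator $I(q)^2\partial_q^2$ becomes $\partial_z^2+z\partial_z$. Thus \cref{eq:ode} gives \cref{eq:pde}. By homogeneity, the function
\[
g(x)=\gamma_0+\sum_{j\ge1}\gamma_j\big(c_{j,+}x_+^{2j}+c_{j,-}x_-^{2j}\big)
\]
has the required Gaussian means. If $\phi$ is nondecreasing, then the bounds on $F$ and $F_\varrho\ge0$ follow from the definition of $F$. \Cref{eq:pde} then gives $F_{qq}\ge0$. \hfill$\square$

\subsection{Converse of \cref{thm:capacity}}
\label{apx:converse}

We prove a stronger statement about the distribution of the remaining variance $R\define\Var(T|\Y)/\Var T$.

\begin{proposition}
\label{prop:converse}
Let $\phi$ be continuous and nondecreasing on $[0,\infty)$. For every source in \cref{eq:source}, every local mechanism that is $\epsilon$-private for the majority secret satisfies
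\[
\E\,\phi(R)\ge\E\,\phi(e^{-\tau})-o(1).
\]
\end{proposition}

\begin{proof}
By \cref{eq:cov}, $\Var T\ge\sum_t\Var X_t\ge2\kappa n$. So \cref{eq:var} gives $R\le\chi/(2\kappa)$. Using Bernstein polynomials, we may assume that $\phi$ is a polynomial that is nondecreasing on $[0,\chi/(2\kappa)]$. Let $F$ and $g$ be as in \cref{lma:value}, and let $U=(T-\theta)/\sqrt{\Var T}$.

\underline{Step 1: posteriors are asymptotically normal.}
Take any sequence of sources, private mechanisms, and possible outputs $\y$ with $n\to\infty$. By \cref{eq:mean}, we can pass to a subsequence on which $\E[U|\y]\to b$ and $R(\y)\to\varrho$. We claim that $U$ given $\y$ converges in law to $b+\sqrt\varrho Z$.

Cut $\V$ into boxes by hyperplanes at spacing $L$. Let $T_j$ be the sum over box $j$, centered under the posterior and divided by $\sqrt{\Var T}$. By (F1), the $T_j$ are associated. For associated variables, Newman's inequality~\cite{newman80} states that
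\[
\Big|\E e^{i\lambda\sum_jT_j}-\prod_j\E e^{i\lambda T_j}\Big|\le\lambda^2\sum_{j<l}\Cov(T_j,T_l).
\]
At most $n|v|_1/L$ pairs $(s,s+v)$ lie in different boxes. By \cref{eq:cov}, the sum of covariances is thus $O(1/L)$, and $\sum_j\Var T_j=R-O(1/L)$. For fixed $L$, we have $|T_j|=O(n^{-1/2})$, so the product equals $\exp(-\frac{\lambda^2}2\sum_j\Var T_j)+o(1)$. Letting $n\to\infty$ and then $L\to\infty$ proves the claim.

The second derivative of $\log\E[e^{\lambda T}|\y]$ is the variance of $T$ under shifted fields. By \cref{eq:var}, it is at most $\chi n$ for all $\lambda$. Hence $U$ is uniformly sub-Gaussian given $\y$, and
\[
\E[g(U)|\y]\to\E\,g(b+\sqrt\varrho Z).
\]

\underline{Step 2: privacy restricts the limit.}
The events in \cref{eq:tails} are closed half-lines for $U$, so both inequalities pass to the limit. If $\varrho=0$, they force $b=0$, and the limit above is $g(0)=\phi(0)$. If $\varrho>0$, they force $b/\sqrt\varrho\in[z_-,z_+]$, and the limit is at most $\phi(\varrho)$ by \cref{lma:value}. The sequence was arbitrary, so uniformly
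\begin{equation}
\label{eq:pointwise}
\E[g(U)|\y]\le\phi(R(\y))+o(1).
\end{equation}

\underline{Step 3: averaging.}
Step 1 also applies to the empty board. There $R=1$, and $\Pr(U>0)\le p\le\Pr(U\ge0)$ forces $b=z_0$. Hence $\E\,g(U)\to F(p,1)=\E\,\phi(e^{-\tau})$. Averaging \cref{eq:pointwise} over $\y$ completes the proof.
\end{proof}

Now let the source be symmetric. Then $\Var X_t=1$, and (F3) gives $\Var T=(\chi+o(1))n$. By \cref{eq:var},
\[
\E\Var(T|\Y)\le\chi\sum_t\E\Var(X_t|\Y)=\chi n(1-\eta).
\]
\Cref{prop:converse} with $\phi(\varrho)=\varrho$ yields $1-\eta\ge\E[e^{-\tau}]-o(1)$. Since $\nu\le\eta$, \cref{thm:capacity} follows. \hfill$\square$

\subsection{Proof of \cref{thm:rounds}}
\label{apx:rounds}

Within one round, a released set must be safe for all of its values. The next lemma finds such a set.

\begin{lemma}
\label{lma:batch}
There is a constant $C_1$ with the following property. Consider a pinned source with $m\ge4$ free records, a function $f\in[0,1]$, and an integer $1\le k\le\sqrt m$. Then there is a set $\Q$ of $k$ free records such that $\Delta_\Q\define\E[f|\X_\Q]-\E f$ satisfies
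\[
\max|\Delta_\Q|\le C_1k/\sqrt m,\qquad\E\Delta_\Q^2\le C_1k/m.
\]
\end{lemma}

\begin{proof}
Let $\Q,\Q'$ be independent uniform $k$-subsets of the free records. By Markov's inequality, it suffices to prove both bounds on average over $\Q$.

Let $\mathbf a_\Q$ be a value of $\X_\Q$ that maximizes $|\Delta_\Q|$. Define $L_\Q=\pm\ind{\X_\Q=\mathbf a_\Q}/\Pr(\X_\Q=\mathbf a_\Q)$, with the sign chosen such that $\Cov(f,L_\Q)=\max|\Delta_\Q|$. The Cauchy--Schwarz inequality and \cref{lma:influence} give
\[
\big(\E_\Q\max|\Delta_\Q|\big)^2\le\Var(\E_\Q L_\Q)\le\E_{\Q,\Q'}\,e^{D(\Q,\Q')}-1.
\]
Let $K=\sum_vD(v)$. For fixed $\Q$, the numbers $d_t=D(\Q,\{t\})$ lie in $[0,K]$ and sum to at most $kK$. Also $e^{d_t}\le1+e^Kd_t/K$. By Maclaurin's inequality,
\[
\E_{\Q'}\prod_{t\in\Q'}e^{d_t}\le\Big(\frac1m\sum_{t\text{ free}}e^{d_t}\Big)^k\le\exp(e^Kk^2/m).
\]
Since $k^2\le m$, the first bound follows.

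For the second bound, reveal $\Q$ in a uniformly random order. Under any pinning, the numbers $c_t=\Cov(f,X_t)$ satisfy
\[
\sum_tc_t^2=\Cov\Big(f,\sum_tc_tX_t\Big)\le\Big(\chi\sum_tc_t^2\Big)^{1/2},
\]
so $\sum_tc_t^2\le\chi$. Revealing $X_t$ adds variance $c_t^2/\Var X_t\le c_t^2/(2\kappa)$ to the conditional mean of $f$. The index $t$ is uniform among at least $m/2$ records. Each of the $k$ steps thus adds at most $\chi/(\kappa m)$ on average.
\end{proof}

\paragraph{Achievability}
Let $\gamma=\min\{p_+-p,\,p-p_-\}$. Choose constants $c_1,c_2\in(0,1/2]$ with $\sqrt2C_1c_1\le\gamma/2$ and $16C_1c_2\le\gamma^2$. Put $k=\lfloor c_1\sqrt n\rfloor$ and $r'=\min\{r,\lfloor c_2n/k\rfloor\}$.

In each of $r'$ rounds, the mechanism stops if $|M-p|>\gamma/2$. Otherwise it releases the set of \cref{lma:batch} for the current posterior. At least $n/2$ records are always free, so a round moves $M$ by at most $\gamma/2$. The mechanism is therefore $\epsilon$-private.

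The final posterior has $\E(M-p)^2\le2C_1r'k/n\le2C_1c_2$. By Chebyshev's inequality, the mechanism stops early with probability at most $1/2$. Hence $\nu\ge r'k/(2n)\ge c\min\{1,r/\sqrt n\}$.

\paragraph{Converse}
Consider the majority secret and fix the board $\y$ before some round. A message of user $t$ adds half of its log-likelihood ratio to the field at $t$. Let $\y^+$ extend $\y$ by the possible message of each user with the largest ratio, and let $\y^-$ use the smallest ratio. If $\y$ already determines a record, we pick any possible message for its user. The support of the posterior is a product set, so $\y^+$ and $\y^-$ both have positive probability.

By (F1), the mean of $X_t$ after the round always lies between $m_t^-\define\E[X_t|\y^-]$ and $m_t^+\define\E[X_t|\y^+]$. Its variance given $\y$ is thus at most $(m_t^+-m_t^-)^2/4\le(m_t^+-m_t^-)/2$. By \cref{eq:mean},
\[
\tfrac12\sum_t(m_t^+-m_t^-)=\tfrac12\big(\E[T|\y^+]-\E[T|\y^-]\big)\le C_0\sqrt n.
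\]
Variances of martingale increments add up, so $n\eta\le C_0r\sqrt n$. A released record has $|\E[X_t|\Y]-\E X_t|\ge2\kappa$. Hence $\nu\le\eta/(4\kappa^2)$. \hfill$\square$

\subsection{Proof of \cref{thm:biased}}
\label{apx:biased}

Here $J=0$, so the records are independent under every posterior. For $u\in(0,1]$, define
\[
V(u)\define\max_{0\le m\le\min\{\alpha,u\}}m(1-m/u),
\]
and let $V(0)=0$. The maximum is attained at $m=\min\{\alpha,u/2\}$. Substituting this value shows that $\phi_\alpha$ is the inverse of $V/(\alpha(1-\alpha))$. We extend $\phi_\alpha$ by $1$ for $\varrho>1$. It is Lipschitz and nondecreasing.

\paragraph{Converse}
Consider the majority secret and an output $\y$. Let $\U$ be the set of unreleased records, $u=|\U|/n$, and $a_t=\Pr(X_t=1|\y)$. We apply \cref{eq:mean} to $\y$ and to the empty board, and obtain $m\define\frac1n\sum_{t\in\U}a_t\le\alpha+o(1)$. If $u=0$, then $R=0$. Otherwise, Jensen's inequality gives
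\begin{align*}
\alpha(1-\alpha)R&=\frac1n\sum_{t\in\U}a_t(1-a_t)\\
&\le m(1-m/u)\le V(u)+o(1).
\end{align*}
Hence $u\ge\phi_\alpha(R)-o(1)$, and \cref{prop:converse} yields $1-\nu\ge\E\,\phi_\alpha(e^{-\tau})-o(1)$.

A data-independent mechanism has $a_t=\alpha$ on $\U$, so $u=R$ and $\nu\le\capa+o(1)$. This value is achievable by \cref{thm:capacity}.

\paragraph{Release schedule}
Fix $\Delta\in(0,1)$. Let $u_k=\phi_\alpha(e^{-k\Delta})$ and $m_k=\min\{\alpha,u_k/2\}$. Each user privately draws an integer $K_t\ge1$ with
\begin{align*}
\Pr(K_t>k,\ X_t=1)&=m_k,\\
\Pr(K_t>k,\ X_t=-1)&=u_k-m_k.
\end{align*}
This is possible because both sequences are nonincreasing, start at $\alpha$ and $1-\alpha$, and tend to $0$. When queried for the $k$-th time, the user posts $X_t$ if $K_t=k$, and $\perp$ otherwise.

After $k$ redactions, $X_t=1$ has probability $m_k/u_k\in[\alpha,1/2]$, and $X_t$ has variance $4V(u_k)/u_k$. Since $V(u_{k+1})=e^{-\Delta}V(u_k)$, the next query reduces this variance by the factor $e^{-\Delta}$ in expectation.

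Let $\sigma_t$ be the standard deviation of $\E[f|X_t]$ under the current posterior. This conditional mean is affine in $X_t$. A query to user $t$ therefore changes $M$ by at most $\sigma_t/\sqrt\alpha$, with variance $(1-e^{-\Delta})\sigma_t^2\le\Delta\sigma_t^2$.

We call an unreleased user \emph{light} if $\sigma_t\le n^{-1/4}$, and \emph{heavy} otherwise. By orthogonality, $\sum_t\sigma_t^2\le1$, so at most $\sqrt n$ users are heavy. Let $\Sigma^2=\sum_{t\text{ light}}\sigma_t^2$. \Cref{lma:levelone}, applied to the independent terms $\E[f|X_t]-M$ of the light users, gives $\Sigma^2\le\Sigma I(M)+o(1)$. Thus
\begin{equation}
\label{eq:light}
\Sigma^2\le I(M)^2+o(1).
\end{equation}

\paragraph{Mechanism}
Fix $A\ge1$. The mechanism runs for at most $\lceil nA/\Delta\rceil$ steps. Before each step, it stops if $M$ is within $n^{-1/4}/\sqrt\alpha$ of $p_-$ or $p_+$. Otherwise, it publicly picks a uniformly random user and queries them if they are light. The mechanism is $\epsilon$-private for every sequence of picks. We can therefore fix the best sequence afterwards, and no public randomness is needed.

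\paragraph{Duration}
Fix $\delta>0$ and a polynomial $\phi$ that is nondecreasing and within $\delta$ of $\phi_\alpha$ on $[0,1]$. Let $F$ be as in \cref{lma:value}, and let $\varrho_i=e^{-i\Delta/n}$.

By \cref{eq:light}, a step changes $M$ with variance at most $\frac\Delta n(I(M)^2+o(1))$, and the change is $O(n^{-1/4})$. Since $F_{qq}\ge0$, Taylor's theorem bounds the expected change of $F(M,\varrho_i)$ in one step by
\[
\frac\Delta n\Big(\tfrac12I(M)^2F_{qq}-\varrho_iF_\varrho\Big)+o(1/n).
\]
The first term vanishes by \cref{eq:pde}. There are $O(n)$ steps, so $\E F(M,\varrho_\iota)\le F(p,1)+o(1)$, where $\iota$ is the number of steps performed.

If the mechanism stops near $p_\pm$, then $F(M,\varrho_\iota)=\phi(\varrho_\iota)+o(1)$. Otherwise, $\phi_\alpha(\varrho_\iota)\le\varrho_\iota\le e^{-A}$ and $F\ge\phi(0)\ge-\delta$. Altogether,
\begin{equation}
\label{eq:duration}
\E\,\phi_\alpha(\varrho_\iota)\le\E\,\phi_\alpha(e^{-\tau})+2\delta+e^{-A}+o(1).
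\end{equation}

\paragraph{Utility}
Draw all picks in advance, and let $N_t(i)$ count the picks of user $t$ in the first $i$ steps. The expected number of steps that pick a heavy user is $O(\sqrt n)$. A user who is never picked while heavy remains unreleased only if $K_t>N_t(\iota)$.

Let $\bar u_i=\frac1n\sum_t\ind{K_t>N_t(i)}$. The variable $\Delta N_t(i)$ has mean $i\Delta/n$ and variance $O(A\Delta)$, and it is independent of $K_t$. Hence
\[
\E\bar u_i=\E\,\phi_\alpha(e^{-\Delta N_t(i)})\le\phi_\alpha(\varrho_i)+O(\sqrt{A\Delta}),
\]
where the constant depends only on $\alpha$. Changing one of the $O(n)$ picks or one $K_t$ changes $\bar u_i$ by at most $2/n$. By McDiarmid's inequality and a union bound, $\bar u_i\le\E\bar u_i+n^{-1/4}$ holds for all $i$ with probability $1-o(1)$. With \cref{eq:duration}, we obtain
\[
1-\nu\le\E\,\phi_\alpha(e^{-\tau})+2\delta+e^{-A}+O(\sqrt{A\Delta})+o(1).
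\]
We let $n\to\infty$, then $\Delta\to0$, and finally $A\to\infty$ and $\delta\to0$. \hfill$\square$

\end{document}
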